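# Nonlinear Stabilization of a Uniformly Magnetized Plasma with a Static Quadrupole Electric Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add a static quadrupole electric field to the three-dimensional Vlasov–Poisson system in a uniform magnetic field. The added field is linear in space and drives a hyperbolic drift, and the plasma is taken to be periodic on a cell that moves with this drift. For an explicit family of quadrupoles with a Diophantine compression axis, we prove that every homogeneous Schwartz distribution is nonlinearly stable under small perturbations in a sufficiently high Sobolev space. The self-generated field decays exponentially. No Penrose condition is assumed, and the quadrupole can be arbitrarily weak. One field, chosen without knowledge of the equilibrium or the perturbation, therefore suppresses the Dory–Guest–Harris instability and damps the Bernstein modes. Smooth data of any size, prescribed in the drifting frame, are damped by a sufficiently strong quadrupole. For small data, the field can also be switched on in a plasma that has no initial drift.

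## 1 Introduction

A collisionless plasma has no friction to remove a disturbance. Near an unstable equilibrium a small perturbation grows, and in a magnetic field even a stable plasma may oscillate forever. An external control should deal with both problems. It should also work for the nonlinear dynamics, and it should not need an exact measurement of the distribution function. In this paper we construct such a control.

We consider the Vlasov–Poisson (VP) system with a uniform magnetic field $\mathbf B=(0,0,B_0)^\top$, $B_0>0$, and an external electric field $H=-\nabla_x\Phi$:

$$
\begin{aligned}
&\partial_tF+v\cdot\nabla_xF+(E+H+v\times\mathbf B)\cdot\nabla_vF=0,\\
&E=-\nabla_xU,\qquad -\Delta_xU=\rho-1,\qquad \rho=\int_{\mathbb R^3}F\,dv .
\end{aligned}\tag{1.1}
$$

Without external fields, Penrose-stable equilibria on the torus exhibit nonlinear Landau damping for small Gevrey perturbations [1, 2]. Plasma echoes obstruct a general Sobolev version of this theory [3]. The magnetic field adds two difficulties. Waves perpendicular to $\mathbf B$, the Bernstein modes, are undamped already for the equation linearized at a Gaussian [4, 5]. For ring-shaped equilibria they can grow, which is the Dory–Guest–Harris (DGH) instability [6].

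Several control methods have been proposed. Static fields were optimized numerically over a finite horizon in [7]. State feedback, including a law that cancels the self-generated field, was studied in [8], and instantaneous optimization in [9]. Pole elimination was introduced in [10]. Chen, Jorge, Li and Yue [11] extended it to (1.1), and their work is our starting point. They compute $H$ from the initial perturbation and obtain bounded, undamped Bernstein modes. Their control enters the linearized equation as a source. The difference of two solutions with the same control therefore solves the uncontrolled equation, and an error in the initial data can still grow.

We use the external field to change the particle orbits instead. We take

$$H(x)=Mx,\qquad M=M^\top,\qquad \operatorname{tr}M=0 .$$

This is a vacuum field, so it requires no external charge inside the plasma. It drives an incompressible drift $Ax$, which compresses one direction $\omega$ at a rate $\lambda$. As in the deforming-box models of fluid mechanics [12], we impose periodicity on a cell carried by the drift. Assuming that $\omega$ is Diophantine and makes an angle of at least $45^\circ$ with the magnetic axis, we prove the following.

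- For every $\lambda>0$, every homogeneous Schwartz distribution is nonlinearly stable in the drifting frame, and $E$ decays exponentially (Theorem 4.1). The Sobolev index and the allowed size of the perturbation depend on $\lambda$ and on the distribution. The field does not depend on the distribution.
- For $\lambda\ge1$, all data of size at most $c\lambda^{2/3}$ in one fixed Sobolev space, measured in the drifting frame, are damped (Theorem 4.2).
- For a suitable $\omega$, an arbitrarily weak field of this kind can be switched on from zero. It then damps small smooth periodic perturbations of the equilibria in [11] (Theorem 4.3). During the switch-on, $M$ need not be trace-free.

Suppression of instabilities by $E\times B$ flows is a familiar idea in physics [13]. Strain stabilizes vorticity filaments [14], and its effect has been measured in electron plasmas with biased electrodes [15]. Mathematically, hyperbolic dynamics has given exponential decay for Vlasov equations near vacuum, with a repulsive potential [16] and, for smooth interactions, on Anosov manifolds [17]. Damping on expanding backgrounds is studied in [18]. Here the interaction is Coulomb, and the background may be linearly unstable when $H=0$.

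Our proof rests on two observations. First, strain and gyration together make every density mode oscillate exponentially fast in phase space, so each derivative of the solution yields a fixed exponential decay rate. Second, the instability makes high derivatives grow at a rate that is *independent of their number*. With enough derivatives, the decay wins. The second observation adapts the idea of Loeper's stability estimate [19], which bounds the field by particle displacements. As in [2], we couple a growing high norm to a bounded low norm.

Section 2 constructs the field and analyzes the free motion. Section 3 contains the nonlinear estimates. Section 4 proves the three theorems and discusses two examples. The switch-on is constructed in Appendix A.

## 2 Linear analysis

Let $\mathbb T^3=\mathbb R^3/\Gamma$, with normalized measure, where $\Gamma$ is any lattice. Let $\Gamma^*$ be its lattice of wave vectors. We call a unit vector $\omega$ *admissible* if, for some $\gamma>0$,

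$$|\omega\cdot\mathbf B|\le|\omega\times\mathbf B|,\qquad |k\cdot\omega|\ge\gamma|k|^{-3}\quad\text{for all }k\in\Gamma^*\setminus\{0\}.\tag{2.1}$$

Almost every $\omega$ satisfies the second condition for some $\gamma$, because each $k$ excludes a set of measure $O(\gamma|k|^{-4})$.

We fix an admissible $\omega$ and a number $\lambda_0\in(0,1]$, and we let $\lambda\ge\lambda_0$. Unless stated otherwise, constants $c,C$ depend only on $\Gamma,B_0,\omega,\gamma,\lambda_0$. Constants $C_s$ may also depend on a Sobolev index $s$.

### 2.1 The external field and its drift

Choose a positively oriented orthonormal frame with $e_1=\omega$ and $\mathbf B=ae_1+be_3$, where $b>0$. Then $|a|\le b$. In this frame the map $v\mapsto v\times\mathbf B$ has the matrix

$$\mathcal B=\begin{pmatrix}0&b&0\\-b&0&a\\0&-a&0\end{pmatrix}.$$

Let $\sigma$ be the larger root of $\sigma^2-(\lambda^2+b^2)\sigma+a^2\lambda^2$. This polynomial is nonpositive at $b^2$ and at $\lambda^2$, so

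$$\max(b^2,\lambda^2)\le\sigma\le b^2+\lambda^2 .$$

Set $d=(\sigma+\lambda^2)/b$ and

$$p=(\lambda,-b,0)^\top,\qquad q=(0,1,-a\lambda/\sigma)^\top,\qquad r=(-d,\lambda,0)^\top .$$

We define the field, drift and gyration matrices by

$$M=pp^\top-\sigma qq^\top,\qquad A=rq^\top-\omega p^\top,\qquad G=\mathcal B-A.\tag{2.2}$$

These formulas are smooth near $\lambda=0$, where $A=M=0$. Thus $A$ and $M$ are $O(\lambda)$ as $\lambda\to0$.

**Proposition 2.1.** *The following properties hold.*

- *$M$ is symmetric and trace-free, and $M=-GA$.*
- *$A$ has eigenvalues $-\lambda,\lambda,0$, with $A\omega=-\lambda\omega$. The eigenvalues of $G$ are $0,\pm i\Omega$, where $\Omega^2=B_0^2+\lambda^2$.*
- *For $t\ge0$,*

$$|A|+|M|\le C\lambda^2,\qquad |e^{\pm tA}|\le C\lambda e^{\lambda t},\qquad |e^{\pm tG}|\le C\min(\lambda,\,1+\lambda^2t).\tag{2.3}$$

*Proof.* We have $\operatorname{tr}M=\lambda^2+b^2-\sigma-a^2\lambda^2/\sigma=0$ and $|M|\le\lambda^2+b^2$. Explicitly,

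$$A=\begin{pmatrix}-\lambda&b-d&a\lambda d/\sigma\\0&\lambda&-a\lambda^2/\sigma\\0&0&0\end{pmatrix},\qquad 
G=\begin{pmatrix}\lambda&d&-a\lambda d/\sigma\\-b&-\lambda&abd/\sigma\\0&-a&0\end{pmatrix}.$$

Multiplication gives $G\omega=p$ and $Gr=\sigma q$, hence $GA=-M$. Also $\operatorname{tr}G=\det G=0$ and $\operatorname{tr}G^2=-2\Omega^2$, which determines the spectrum of $G$. Consequently,

$$e^{tA}=I+\frac{\sinh\lambda t}{\lambda}A+\frac{\cosh\lambda t-1}{\lambda^2}A^2,\qquad e^{tG}=I+\frac{\sin\Omega t}{\Omega}G+\frac{1-\cos\Omega t}{\Omega^2}G^2.\tag{2.4}$$

The $(1,2)$ entries of $A$ and $G$ are $O(\lambda^2)$, and all other entries are $O(\lambda)$. Thus $|A^2|+|G^2|\le C\lambda^3$, and (2.3) follows. ∎

We now write $F(t,x,v)=f(t,x,w)$ with $w=v-Ax$. Since $M=-GA$, system (1.1) with $H=Mx$ becomes

$$\partial_tf+(Ax+w)\cdot\nabla_xf+(Gw+E)\cdot\nabla_wf=0.\tag{2.5}$$

The datum $f_0$ is $\Gamma$-periodic in $x$ and has mean density one. We require $f(t)$ and $U(t)$ to be periodic with respect to $e^{tA}\Gamma$. The cell has constant volume.

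Every Schwartz function $\mu$ of integral one gives a homogeneous solution

$$F=\mu\big(e^{-tG}(v-Ax)\big),\qquad E=0.\tag{2.6}$$

It is periodic in time, and it is stationary if $\mu$ is invariant under $e^{tG}$.

**Remark 2.1.** The magnetic field is essential. Without it, $G=-A$, and the strain would stretch velocities exponentially. With it, positions are stretched while $e^{tG}$ stays bounded.

### 2.2 Exponential phase mixing

The free flow of (2.5) is generated by $L=\begin{pmatrix}A&I\\0&G\end{pmatrix}$. For $z=(y,u)\in\mathbb T^3\times\mathbb R^3$,

$$e^{tL}z=\big(e^{tA}(y+D(t)u),\ e^{tG}u\big),\qquad D(t)=\int_0^te^{-\tau A}e^{\tau G}\,d\tau .$$

We define the profile $g(t,z)=f(t,e^{tL}z)$. For $k\in\Gamma^*\setminus\{0\}$, set

$$k_t=e^{-tA^\top}k,\qquad Z_k(t)=e^{tL^\top}(k_t,0)=(k,D(t)^\top k).$$

Then $k_t\cdot x=Z_k\cdot z$ whenever $(x,w)=e^{tL}z$. We regard $\rho$ and $E$ as functions of $z$ through this relation. With $\hat g(Z)=\int e^{-iZ\cdot z}g\,dz$, their coefficients on $e^{iZ_k\cdot z}$ are

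$$\rho_k=\hat g(t,Z_k(t)),\qquad E_k=-\frac{ik_t}{|k_t|^2}\rho_k.\tag{2.7}$$

The profile solves

$$\partial_tg+K\cdot\nabla_zg=0,\qquad K=e^{-tL}(0,E)=\sum_{k\ne0}K_ke^{iZ_k\cdot z},\qquad \nabla_z\cdot K=0.\tag{2.8}$$

The next proposition takes the place of the Penrose condition. It does not involve $\mu$.

**Proposition 2.2.** *For $k\neq0$ and $t\ge0$,*

$$\gamma e^{\lambda t}|k|^{-3}\le|k_t|\le C\lambda^3|Z_k|,\tag{2.9}$$

$$|Z_k|\ge c\lambda^{-3/4}e^{\lambda t/4},\qquad |Z_k|\ge\zeta(t):=c\lambda^{-1/4}e^{\lambda t/12},\tag{2.10}$$

$$|E_k|\le Ce^{-\lambda t}|Z_k|^3|\rho_k|,\qquad |K_k|\le C|Z_k|^7|\rho_k|,\qquad |K_k|\le C\lambda e^{\lambda t}|Z_k||E_k|.\tag{2.11}$$

*Proof.* We first use the Hamiltonian structure. The matrix $N=-A-G^\top=\mathcal B-A+A^\top$ is antisymmetric. Put

$$J=\begin{pmatrix}0&I\\-I&N\end{pmatrix},\qquad\text{so that}\qquad LJ=\begin{pmatrix}-I&-G^\top\\-G&M-GG^\top\end{pmatrix}.$$

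Since $LJ$ is symmetric and $J$ is antisymmetric, $LJ=-JL^\top$. Hence $e^{-tL}J=Je^{tL^\top}$. Applying this identity to $(k_t,0)$ gives $e^{-tL}(0,k_t)=-JZ_k$. Reading the first component from the right side and the second from the left, we obtain

$$e^{-tL}(0,k_t)=-JZ_k=\big(-D^\top k,\ e^{-tG}k_t\big).\tag{2.12}$$

Therefore $|k_t|\le|e^{tG}||J||Z_k|\le C\lambda^3|Z_k|$. The lower bound in (2.9) follows from $k_t\cdot\omega=e^{\lambda t}k\cdot\omega$.

Since $|k|\le|Z_k|$, (2.9) gives $|Z_k|^4\ge c\lambda^{-3}e^{\lambda t}$. Since $|Z_k|\ge c$, we also have $|Z_k|\ge c|Z_k|^{1/3}$. This proves (2.10).

The first bound in (2.11) follows from $|E_k|=|\rho_k|/|k_t|$. For the other two, (2.12) gives

$$|K_k|\le\Big(\frac{|Z_k|}{|k_t|}+|e^{-tG}|\Big)|E_k|.\tag{2.13}$$

The third bound follows from (2.3) and $c\le|k|\le|e^{tA}||k_t|$. For the second, observe that

$$e^{-tA}e_2=e^{-\lambda t}e_2+(d-b)\frac{\sinh\lambda t}{\lambda}\,\omega,\qquad d-b\ge\frac{\lambda^2}{b}.$$

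Taking the scalar product with $k$ and using (2.9), we find

$$b^{-1}\lambda^2t\,|k\cdot\omega|\le|k_t|+|k|\le C|k|^4|k_t| .$$

Thus $|e^{-tG}|\le C(1+\lambda^2t)\le C|k|^7|k_t|$. We insert this bound and $|k_t|^{-2}\le C|k|^6$ in (2.13). ∎

## 3 Nonlinear analysis

In this section $\mu=\mu(u)$ is any Schwartz function, possibly zero. We put $h=g-\mu$ and $h_0=f_0-\mu$. Since $k\ne0$ in (2.7), we have $\rho_k=\hat h(t,Z_k)$.

### 3.1 Energy estimates

Let $m=1+|u|^2$, and let $\mathcal H^j$ be the space with norm

$$\|\psi\|_j^2=\sum_{|\alpha|\le j}\|m\,\partial_z^\alpha\psi\|^2_{L^2(\mathbb T^3\times\mathbb R^3)} .$$

For a series $\varphi=\sum_{k\ne0}\varphi_ke^{iZ_k\cdot z}$, we write

$$[\varphi]_j^2=\sum_{k\ne0}|Z_k|^{2j}|\varphi_k|^2 ,$$

and we abbreviate $[\rho-1]_j$ to $[\rho]_j$. All Sobolev indices are integers. The first norm is equivalent to $\|m\psi\|_{H^j}$, so both scales satisfy the usual interpolation inequalities. By (2.10), $[\varphi]_j\le\zeta^{-1}[\varphi]_{j+1}$.

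Since $m^{-1}\in L^2(\mathbb R^3)$, Cauchy–Schwarz in $u$ and Parseval in $y$ give

$$\sum_{k\neq0}|\hat\psi(Z_k)|^2\le C\|\psi\|_0^2,\qquad [\rho]_j\le C_j\|h\|_j.\tag{3.1}$$

Parseval and the convergence of $\sum|k|^{-4}$ also give

$$\sup_u\|\partial^\beta\varphi\|_{L^2_y}\le[\varphi]_{|\beta|},\qquad\|\partial^\beta\varphi\|_{L^\infty}\le C[\varphi]_{|\beta|+2},\qquad\|m\psi\|_{L^2_uL^\infty_y}\le C\|\psi\|_2.\tag{3.2}$$

**Lemma 3.1.** *Let $s\ge4$. If $|\beta|,|\beta'|\ge1$ and $|\beta|+|\beta'|\le s+1$, then*

$$\|\partial^\beta\varphi\,\partial^{\beta'}h\|_0\le C_s\big([\varphi]_3\|h\|_s+[\varphi]_s\|h\|_3\big).\tag{3.3}$$

*Moreover, smooth solutions of (2.8) satisfy*

$$\frac d{dt}\|h\|_s\le C_s[K]_3\|h\|_s+C_s[K]_s\big(\|h\|_3+\|\mu\|_{s+1}\big).\tag{3.4}$$

*Proof.* If $|\beta'|\ge3$, we put $\partial^\beta\varphi$ in $L^\infty$ and set $j=|\beta'|$. Otherwise we put it in $L^\infty_uL^2_y$ and set $j=|\beta'|+2$. In both cases $3\le j\le s$, and (3.2) bounds the product by $C_s[\varphi]_{s+3-j}\|h\|_j$. Interpolating both factors between the indices $3$ and $s$ proves (3.3).

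Next, apply $\partial^\alpha$ with $|\alpha|\le s$ to

$$\partial_th+K\cdot\nabla h=-K\cdot\nabla\mu,$$

and test against $m^2\partial^\alpha h$. Since $\nabla\cdot K=0$ and $|\nabla m|\le m$, the transport term contributes at most $\|K\|_{L^\infty}\|h\|_s$ to $\frac d{dt}\|h\|_s$. The commutators are bounded by (3.3). The source is bounded by $C_s[K]_s\|\mu\|_{s+1}$, because $\mu$ is independent of $y$. ∎

On a bounded time interval, (2.7) and (2.8) give $|K_k|\le C_{T,\lambda}|\rho_k|$. Hence $[K]_j\le C_{T,\lambda,j}\|h\|_j$, and (3.4) loses no derivatives. In the same way, two solutions satisfy

$$\frac d{dt}\|g_1-g_2\|_0\le C_{T,\lambda}\big(\|g_1\|_3+\|g_2\|_3\big)\|g_1-g_2\|_0 .$$

The standard iteration for transport equations therefore gives a unique local solution in $\mathcal H^s$ for $s\ge4$. It continues as long as $\|h\|_3$ stays bounded. We prove the estimates below for smooth solutions, and they extend to $\mathcal H^s$ data by approximation.

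### 3.2 A growth rate independent of the regularity

Inequality (3.4) alone is not enough for large times, since the constant $C_{T,\lambda}$ grows exponentially in $T$. The following is the main estimate of the paper.

**Proposition 3.2.** *Let $s\ge12$. Suppose that*

$$\|h(t)\|_{11}\le R_1,\qquad\|g(t)\|_2\le R_2\qquad\text{on }[0,T],\tag{3.5}$$

*and put $R=R_1+\|\mu\|_{s+1}$. Then, on $[0,T]$,*

$$\|h(t)\|_s\le C_s\lambda^2\exp\big(C_sR\lambda^{-3/4}\big)\,e^{\kappa\lambda t}\|h_0\|_s,\qquad\kappa=C_0\Big(1+\frac{R_2}{\lambda^2}\Big),\tag{3.6}$$

*where $C_0\ge1$ is independent of $s$, $\mu$ and $\lambda\ge\lambda_0$.*

*Proof.* By (2.10), (2.11) and (3.1),

$$[K]_3+\|K\|_{L^\infty}+\|\nabla_xE\|_{L^\infty}\le C[\rho]_{10}\le\frac{CR}{\zeta},\qquad[E]_3\le Ce^{-\lambda t}[\rho]_6\le\frac{CRe^{-\lambda t}}{\zeta^2}.\tag{3.7}$$

*Step 1: writing derivatives as divergences.* Fix $|\alpha|=s+1$ and let $\mathcal D=\partial_t+K\cdot\nabla_z$. Differentiating $\partial_th+\nabla\cdot(Kg)=0$ gives

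$$\mathcal D\,\partial^\alpha h=-\nabla\cdot e^{-tL}(0,S_\alpha),\qquad S_\alpha=\partial^\alpha(Eg)-E\,\partial^\alpha h .$$

Write $\partial^\alpha=\partial_{z_i}\partial^{\alpha'}$ for some $i$. Let $W_\alpha(0)$ be the vector field whose $i$-th component is $\partial^{\alpha'}h_0$ and whose other components vanish. Define $W_\alpha(t)$ by the linear equation

$$\mathcal DW_\alpha=(W_\alpha\cdot\nabla)K-e^{-tL}(0,S_\alpha).\tag{3.8}$$

Since $\nabla\cdot K=0$, every vector field $W$ satisfies $\nabla\cdot(\mathcal DW-(W\cdot\nabla)K)=\mathcal D(\nabla\cdot W)$. Thus $\nabla\cdot W_\alpha$ and $\partial^\alpha h$ solve the same transport problem, and

$$\partial^\alpha h=\nabla\cdot W_\alpha.\tag{3.9}$$

We express $W_\alpha$ in the physical variables by setting

$$e^{tL}W_\alpha=(X_\alpha,\ V_\alpha-AX_\alpha).$$

The chain rule gives $(W_\alpha\cdot\nabla)K=e^{-tL}(0,(X_\alpha\cdot\nabla_x)E)$. Using $A+G=\mathcal B$ and $GA=-M$, equation (3.8) becomes

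$$\mathcal DX_\alpha=V_\alpha,\qquad\mathcal DV_\alpha=\mathcal BV_\alpha+MX_\alpha+(X_\alpha\cdot\nabla_x)E-S_\alpha.\tag{3.10}$$

Define

$$Y_\alpha^2=\lambda^2\|X_\alpha\|_0^2+\|V_\alpha\|_0^2,\qquad Y=\sum_{|\alpha|=s+1}Y_\alpha .$$

The matrix $\mathcal B$ is antisymmetric, and $2\lambda|X||V|\le\lambda^2|X|^2+|V|^2$. The energy estimate for (3.10) is therefore

$$Y_\alpha'\le\Big(\frac{\lambda^2+|M|+\|\nabla_xE\|_{L^\infty}}{2\lambda}+\|K\|_{L^\infty}\Big)Y_\alpha+\|S_\alpha\|_0\le C\Big(\lambda+\frac R\zeta\Big)Y_\alpha+\|S_\alpha\|_0.\tag{3.11}$$

*Step 2: the displacement controls the field.* Evaluate the Fourier transform of (3.9) at $Z_k=e^{tL^\top}(k_t,0)$. This gives

$$(iZ_k)^\alpha\rho_k=iZ_k\cdot\hat W_\alpha(Z_k)=ik_t\cdot\hat X_\alpha(Z_k).$$

The factor $k_t$ cancels the Coulomb factor in $|E_k|=|\rho_k|/|k_t|$. By (3.1),

$$\Big(\sum_{k\ne0}|Z_k^\alpha|^2|E_k|^2\Big)^{1/2}\le C\|X_\alpha\|_0\le\frac C\lambda Y_\alpha,\tag{3.12}$$

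where $C$ is independent of $\alpha$ and $s$. Summing over $\alpha$ gives $[E]_{s+1}\le C_sY/\lambda$. Hence, by (2.10) and (2.11),

$$[E]_s\le C_s\zeta^{-1}Y,\qquad[K]_s\le C_se^{\lambda t}Y.\tag{3.13}$$

*Step 3: the source.* Leibniz' rule gives

$$S_\alpha=g\,\partial^\alpha E+\sum_{0<\beta<\alpha}\binom\alpha\beta\partial^\beta E\,\partial^{\alpha-\beta}h+\sum_{0\le\beta<\alpha}\binom\alpha\beta\partial^\beta E\,\partial^{\alpha-\beta}\mu .$$

We bound the first term by (3.2) and (3.12), the first sum by (3.3), and the second sum by (3.2). The result is

$$\|S_\alpha\|_0\le\frac{CR_2}{\lambda}Y_\alpha+C_s[E]_3\|h\|_s+C_sR[E]_s .$$

Put $\tilde Y=e^{-\lambda t}\zeta^{-1}\|h\|_s$. By (3.7) and (3.13), the last two terms are at most $C_sR\zeta^{-1}(\tilde Y+Y)$. Summing (3.11) over $\alpha$, we obtain

$$Y'\le C_1\Big(\lambda+\frac{R_2}\lambda\Big)Y+\frac{C_sR}{\zeta}(Y+\tilde Y),$$

where $C_1$ is independent of $s$.

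*Step 4: Gronwall's inequality.* The weight $e^{-\lambda t}\zeta^{-1}$ is decreasing. Therefore (3.4), (3.7) and (3.13) give

$$\tilde Y'\le\frac{C_sR}{\zeta}(Y+\tilde Y).$$

Every coefficient that depends on $s$ carries the factor $\zeta^{-1}$, and $\int_0^\infty\zeta^{-1}dt=C\lambda^{-3/4}$. Initially, $Y+\tilde Y\le C_s\lambda^2\|h_0\|_s$ by (2.3). Since $\|h\|_s\le Ce^{2\lambda t}\tilde Y$, Gronwall's inequality proves (3.6) with $C_0=C_1+2$. ∎

We can now let mixing compensate for this growth.

**Lemma 3.3.** *Assume (3.5). Let $s\ge11+192\kappa$, $\theta=8/(s-11)$ and $\ell=\lfloor s/2\rfloor$.*

*(i) On $[0,T]$,*

$$\|h(t)\|_{11}\le\|h_0\|_{11}+C_s\lambda^{-2/3}\exp\big(C_sR\lambda^{-3/4}\big)\,R\,R_1^{1-\theta}\|h_0\|_s^\theta.\tag{3.14}$$

*(ii) If (3.5) holds for all $T$, then*

$$\|E(t)\|_{C^\ell_x}\le C'\|h_0\|_s\,e^{-s\lambda t/10},\qquad\|h(t)\|_\ell\le C'\|h_0\|_s,\tag{3.15}$$

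*where $C'$ also depends on $s,\lambda,R$. Moreover, $g(t)$ converges in $\mathcal H^\ell$ at the rate $O(e^{-s\lambda t/10})$.*

*Proof.* (i) By Proposition 2.2, (3.1) and interpolation,

$$[K]_{11}\le C[\rho]_{18}\le C\zeta^{-1}\|h\|_{19}\le C_s\zeta^{-1}R_1^{1-\theta}\|h\|_s^\theta .$$

We insert (3.6). Since $\theta\kappa\le1/24$ and $2\theta\le1/12$,

$$\lambda^{2\theta}\int_0^\infty\zeta^{-1}e^{\theta\kappa\lambda t}\,dt\le C\lambda^{1/12-3/4}=C\lambda^{-2/3}.$$

Inequality (3.4) gives $\frac d{dt}\|h\|_{11}\le CR[K]_{11}$, and (3.14) follows by integration.

(ii) We have $\kappa\le s/192$ and $s\ge203$, so $(s-\ell-9)/4-\kappa\ge s/10$. The first bound in (2.10), together with (3.1) and (3.6), gives

$$[\rho]_{\ell+9}\le C'e^{-(s-\ell-9)\lambda t/4}\|h\|_s\le C'\|h_0\|_s\,e^{-s\lambda t/10}.$$

By (2.9) and (2.11),

$$\|E\|_{C^\ell_x}\le C'\sum_{k\ne0}|Z_k|^{\ell+3}|\rho_k|\le C'[\rho]_{\ell+5},\qquad[K]_{\ell+2}\le C[\rho]_{\ell+9}.$$

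This proves the decay of $E$. The quantity $[K]_3$ is integrable in time by (3.7). Hence (3.4) at order $\ell+2$ gives $\|h\|_{\ell+2}\le C'\|h_0\|_s$. Finally,

$$\|\partial_tg\|_\ell\le C_s[K]_{\ell+2}\|g\|_{\ell+1}=O(e^{-s\lambda t/10}),$$

which gives the convergence. ∎

## 4 Control with an external electric field

We now give three ways of using the field (2.2). All initial data have mean density one.

### 4.1 Control Strategy 1: a static field of any strength

**Theorem 4.1.** *Let $\omega$ be admissible, let $\lambda>0$, and let $\mu$ be any Schwartz function of integral one. There are an integer $s_0$ and $\varepsilon>0$ with the following property. If $f_0\in\mathcal H^s$ for some $s\ge s_0$ and*

$$\|f_0-\mu\|_{s_0}\le\varepsilon,$$

*then (2.5) has a unique global solution. With $\ell=\lfloor s/2\rfloor$, it satisfies*

$$\|E(t)\|_{C^\ell_x}\le C'\|f_0-\mu\|_s\,e^{-s\lambda t/10},\qquad\|g(t)-\mu\|_\ell\le C'\|f_0-\mu\|_s,\tag{4.1}$$

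*where $C'$ is independent of $t$ and $f_0$. There is also a profile $g_\infty$ such that $\|g(t)-g_\infty\|_\ell=O(e^{-s\lambda t/10})$.*

In particular, the homogeneous solution (2.6) is nonlinearly stable. If the perturbation lies in every $\mathcal H^s$, the electric energy decays faster than any exponential.

*Proof.* Take $\lambda_0=\min(\lambda,1)$, $R_1=1$ and $R_2=1+\|\mu\|_2$. These choices fix $\kappa$, and we choose $s_0\ge11+192\kappa$. As long as $\|h\|_{11}\le1$, inequality (3.14) with $s=s_0$ gives

$$\|h(t)\|_{11}\le\varepsilon+C'\varepsilon^\theta .$$

For small $\varepsilon$, the right side is at most $1/2$. By continuity and the continuation criterion, the solution is global and (3.5) holds for all time. Lemma 3.3(ii) then applies for every $s\ge s_0$ such that $f_0\in\mathcal H^s$. ∎

### 4.2 Control Strategy 2: a strong static field

For a strong field, the datum need not be close to any homogeneous state.

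**Theorem 4.2.** *Let $\omega$ be admissible. There are an integer $s_*$ and $c_*>0$, depending only on $\Gamma$, $B_0$ and $\omega$, with the following property. If $\lambda\ge1$, $f_0\in\mathcal H^s$ for some $s\ge s_*$, and*

$$\|f_0\|_{s_*}\le c_*\lambda^{2/3},$$

*then (2.5) has a unique global solution. The conclusions of Theorem 4.1 hold with $\mu$ replaced by $0$.*

*Proof.* We use Section 3 with $\lambda_0=1$ and $\mu=0$, so that $h=g$. Take $R_2=\lambda^2$. Then $\kappa=2C_0$ is independent of $\lambda$, and we fix $s_*\ge11+384C_0$.

Put $\delta=\|f_0\|_{s_*}$ and $R=R_1=2\delta$. If $c_*\le1/2$, then $R_1\le R_2$ and $R\lambda^{-3/4}\le1$. As long as $\|g\|_{11}\le2\delta$, condition (3.5) holds, and (3.14) gives

$$\|g(t)\|_{11}\le\delta+C_{s_*}\lambda^{-2/3}\delta^2\le(1+C_{s_*}c_*)\,\delta .$$

We choose $c_*$ so that $C_{s_*}c_*\le1/2$. Continuity and Lemma 3.3(ii) complete the proof. ∎

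### 4.3 Control Strategy 3: switching on the field

In the preceding theorems, the initial plasma already carries the drift $Ax$. We now start from an ordinary periodic datum $F_0(x,v)$, as in [11].

Let $A(t)$ be smooth and trace-free, and put $G(t)=\mathcal B-A(t)$. The substitution $w=v-A(t)x$ again gives (2.5), now with time-dependent matrices, provided that $H=M(t)x$ with

$$M(t)=\dot A(t)-G(t)A(t).\tag{4.2}$$

The period lattice is $P(t)\Gamma$, where $\dot P=A(t)P$ and $P(0)=I$.

**Theorem 4.3.** *For every $\eta>0$ there are $\lambda>0$ and a smooth trace-free $A(t)$, depending only on $\eta$, $\Gamma$ and $B_0$, such that the following hold.*

- *The matrix $M(t)$ in (4.2) is symmetric, with $|M(t)|\le\eta$ and $A(0)=M(0)=0$. For $t\ge1$, it is constant and trace-free.*
- *For every Schwartz equilibrium $\mu=\mu(|v_\perp|,v_3)$ of integral one, there are $s_0$, $\varepsilon>0$ and $C'$ as follows. Each $\Gamma$-periodic datum with $\delta:=\|F_0-\mu\|_{s_0}\le\varepsilon$ gives a global solution $F=f(t,x,v-A(t)x)$, and*

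$$\|E(t)\|_{L^\infty}\le C'\delta\,e^{-s_0\lambda t/10},\qquad\|f(t)-\mu\|_{L^\infty}\le C_\mu\eta+C'\delta .$$

*Here $C_\mu$ depends only on $\mu$ and $B_0$.*

*Proof.* For every small $\lambda$, Appendix A provides a direction $\omega$ and a path $A(t)$ with these properties:

- the path vanishes near $t=0$ and equals the matrix in (2.2) for $t\ge1$;
- $M(t)$ is symmetric, and $A(t),M(t)=O(\lambda)$;
- $\omega$ is admissible for the lattice $P(1)\Gamma$.

We fix $\lambda\le\eta$ small enough that $|M(t)|\le\eta$.

Let $\dot Q=G(t)Q$ with $Q(0)=I$. Then $\mu(Q(t)^{-1}w)$ is a homogeneous solution. On $[0,1]$, the local theory of Section 3.1 applies with $e^{tL}$ replaced by the propagator of $L(t)$, which has the same block form. For small $\delta$ it gives

$$\|f(t)-\mu(Q(t)^{-1}\cdot)\|_{s_0}\le C'\delta,\qquad0\le t\le1 .$$

At time $1$ we apply Theorem 4.1 with lattice $P(1)\Gamma$ and background $\mu(Q(1)^{-1}\cdot)$; that theorem determines $s_0$. We obtain the decay of $E$. By Sobolev embedding, we also obtain

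$$\|f(t)-\mu(Q(t)^{-1}\cdot)\|_{L^\infty}\le C'\delta,\qquad t\ge0 .$$

It remains to compare the background with $\mu$. On $[0,1]$ we have $Q(t)=e^{t\mathcal B}+O(\lambda)$. For the final matrix $G$, formula (2.4) gives $e^{tG}=e^{(\Omega t/B_0)\mathcal B}+O(\lambda)$ uniformly in $t$. Thus $Q(t)$ stays within $O(\lambda)$ of a rotation about $\mathbf B$. Such rotations preserve $\mu$, so $\|\mu(Q(t)^{-1}\cdot)-\mu\|_{L^\infty}\le C_\mu\lambda$. ∎

### 4.4 Two case studies

**Dory–Guest–Harris instability.** Consider

$$\mu(v)=\frac1{\pi\alpha_\perp^2\,j!}\Big(\frac{|v_\perp|^2}{\alpha_\perp^2}\Big)^je^{-|v_\perp|^2/\alpha_\perp^2}\,\mu_\parallel(v_3).$$

A growing mode was found numerically in [11] for $j=6$, $\alpha_\perp^2=1/3$ and $B_0=0.05$. For given $\Gamma$ and $B_0$, Theorem 4.3 applies with the same external field to every $j$, every $\alpha_\perp$ and every normalized Schwartz $\mu_\parallel$. This includes two-stream and bump-on-tail profiles. Unstable modes may grow for a while, but $E$ then decays to zero.

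**Gaussian equilibrium and the 2D2V system.** Take $\omega\perp\mathbf B$. Then $a=0$, the drift is planar, and in the frame $(e_1,e_2)$

$$M=\begin{pmatrix}\lambda^2&-\lambda B_0\\-\lambda B_0&-\lambda^2\end{pmatrix}.$$

On a rectangular torus with one axis along $\mathbf B$, data of the form $f_0(x_\perp,w_\perp)\mu_\parallel(w_3)$ keep this form, and all their modes are Bernstein modes. Our proofs use (2.1) only for the modes that are present. Theorems 4.1 and 4.2 therefore hold for the 2D2V system, for almost every direction in the plane.

Theorem 4.1 damps the Bernstein modes of a Gaussian, which remain periodic under the free-streaming control of [11]. Theorem 4.2 applies to the large Kelvin–Helmholtz datum simulated there, taken as $f_0$, once $\lambda$ is large enough.

## 5 Conclusion

On a periodic cell that follows the drift, a static quadrupole with an admissible axis gives nonlinear exponential damping for the magnetized VP system. It does so in finite regularity and without a Penrose condition. A weak field suffices near any homogeneous Schwartz distribution, and a strong field damps large data.

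The model is local: the external field and the drift grow linearly in space, and walls are not included. We have not optimized the Sobolev indices or the smallness thresholds. The large-data theorem assumes that the drift is present initially. Extending the argument to bounded devices and to localized perturbations remains open.

## Appendix A Construction of the switch-on path

For trace-free $A(t)$, define

$$n(t)=\mathbf B+\operatorname{curl}(A(t)x),\qquad N(t)=\mathcal B-A(t)+A(t)^\top,$$

so that $Nv=v\times n$. Formula (4.2) gives

$$M-M^\top=-(\dot N+NA+A^\top N).$$

The identity

$$(Av)\times n+v\times(An)+A^\top(v\times n)=(\operatorname{tr}A)\,v\times n$$

shows that $(NA+A^\top N)v=-v\times An$. Hence $M(t)$ is symmetric exactly when

$$\dot n=A(t)n.\tag{A.1}$$

Let $A_*$ be the constant matrix in (2.2), and let $n_*$ be the corresponding vector. By (A.1), $A_*n_*=0$. Fix a smooth function $\chi$ with values in $[0,1]$, equal to $0$ near $t=0$ and to $1$ for $t\ge1/2$. Set

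$$n(t)=\mathbf B+\chi(t)(n_*-\mathbf B),\qquad\xi=\dot n-\chi A_*n .$$

For small $\lambda$, the vector $n$ does not vanish. We define

$$\Sigma=\frac{\xi n^\top+n\xi^\top}{|n|^2}-\frac{\xi\cdot n}{2|n|^2}\Big(I+\frac{nn^\top}{|n|^2}\Big),\qquad A(t)=\chi A_*+\Sigma .$$

The matrix $\Sigma$ is symmetric and trace-free, and $\Sigma n=\xi$. Thus $\mathbf B+\operatorname{curl}(A(t)x)=n(t)$, and (A.1) holds. The vector $\xi$ vanishes near $t=0$ and for $t\ge1/2$, so the path has the required endpoints.

It remains to choose $\omega$. Let it range over a fixed closed spherical cap on which $|a|<b$. In laboratory coordinates, the construction is smooth in $(\lambda,\omega)$ near $\lambda=0$, and it gives $A(t)\equiv0$ at $\lambda=0$. Therefore $A(t)$, $M(t)$ and $P(1)-I$ are $O(\lambda)$, together with their first derivatives in $\omega$. For small $\lambda$, the map

$$\omega\longmapsto\frac{P(1)^{-1}\omega}{|P(1)^{-1}\omega|}$$

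is a local diffeomorphism. Its image has nonempty interior, so it contains a vector satisfying the Diophantine condition for $\Gamma^*$. We choose $\omega$ to be a preimage of this vector. The wave vectors of $P(1)\Gamma$ are $P(1)^{-\top}k$ with $k\in\Gamma^*$, and

$$P(1)^{-\top}k\cdot\omega=k\cdot P(1)^{-1}\omega .$$

Hence $\omega$ is admissible for $P(1)\Gamma$.
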